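# What the Sample Adds to the Accrual Function: Optimal Label-Invariant Estimation of the Missing Mass

Claude

*Autonomous unpublished manuscript*

***Abstract*— The accrual function of a discrete distribution lists its probabilities without saying which symbol carries which. It determines the best trivial estimator of the missing mass, meaning the best one that ignores the sample. We ask how much the sample can still contribute. For every distribution and every sample size $n\ge2$, we determine the least mean squared error of a label-invariant estimator to within $O(n^{-2}\log^8n)$. The answer is expressed by an effective conductance in an electrical network on the counts $0,1,2,\dots$. It is attained, to the same accuracy, by a linear estimator that gives singletons a negative weight. If the accrual function varies regularly with index $0<\rho<1$, the least error is asymptotic to $(1+\rho-\rho\zeta(1+\rho))/n$ times the expected missing mass, where $\zeta$ is the Riemann zeta function. This improves by a constant factor on both the best trivial estimator and the Good-Turing estimator. If $\rho\in(0,1)$ is only the lower accrual rate, gains at least as large hold asymptotically along subsequences.**

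## I. INTRODUCTION

Let $\mathbb P=(p_1,p_2,\dots)$ be a distribution on a finite or countable set of symbols, with all $p_i>0$, and let $X_1,\dots,X_n$ be independent draws from it. We write $N_i$ for the number of occurrences of symbol $i$, and $K_r$ for the number of symbols that occur exactly $r$ times. The sequence $K=(K_r)_{r\ge1}$ is the profile of the sample.

**Definition.** The missing mass and its Good-Turing estimator [2] are
$$M_n=\sum_ip_i\mathbf 1_{N_i=0},\qquad G_n=K_1/n.$$

Ohannessian and Dahleh [1] compared $G_n$ with trivial estimators, which do not look at the sample. They did so through the accrual function and its lower rate,
$$F(x)=\sum_{p_i\le x}p_i,\qquad \underline\rho=\liminf_{x\to0}\frac{\log F(x)}{\log x}.$$
They showed that no single trivial estimator matches the bias of $G_n$ for all heavy-tailed distributions. They also noted that, given exact knowledge of $\mathbf E[M_n]$, a trivial estimator does match $G_n$. The function $F$ supplies this knowledge. Our question is whether the sample is of any further use once $F$ is known.

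### A. Estimator Performance

The number $\mathbf E[M_n]$ has no bias, so bias cannot decide the question. We use the risk $\mathbf E[(\hat M_n-M_n)^2]$. The risks of the Good-Turing estimator and of the best trivial estimator are
$$R_n^{\rm GT}=\mathbf E[(G_n-M_n)^2],\qquad R_n^{\rm triv}=\operatorname{Var}(M_n).$$

### B. Intrinsic Estimators

The jumps of $F$ reveal the probabilities and their multiplicities, but not their labels. This suggests the following class.

**Definition.** An estimator is *intrinsic* if its value is unchanged when the symbols in the sample are relabeled. It may depend on $n$ and $F$ in any way. We write $R_n^*$ for the least risk of an intrinsic estimator.

Trivial estimators and $G_n$ are intrinsic. An intrinsic estimator sees only which observations are equal to which. Given the counts $(N_i)$, the law of this pattern depends only on $K$. Hence the best intrinsic estimator is $\mathbf E[M_n\mid K]$, and
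$$R_n^*=\mathbf E[\operatorname{Var}(M_n\mid K)].$$
This conditional expectation averages over all ways of matching counts to probabilities, which is what makes $R_n^*$ hard to evaluate.

### C. Earlier Work

The risk of $G_n$ was computed to first order in [3], [4], and Yi and You [5] recently proved that it is asymptotically minimax. They also found the minimax constants for nearly uniform distributions, with known or unknown support size. Efficiency under an unknown mixing law is treated in [6]. The variance of $M_n$ and the moments of the $K_r$ are studied in [7]–[9]. None of these results evaluates $R_n^*$ at a general distribution.

An oracle that knows the probabilities up to relabeling is a standard benchmark in distribution estimation and compound decision theory [10]–[13]. Those works bound regrets for losses that add over the symbols. They do not give the risk for a single sum such as $M_n$. The network used below is a relative of the overlap matrix in [13].

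The closest precedent for our approach is due to Harchaoui, Liu and Pal [14]. They show that averages over weighted permutations are asymptotically linear, for samples from fixed densities and under a spectral gap assumption. Here we need a finite-sample bound that assumes no gap and allows infinitely many symbols. To our knowledge, neither the formula for $R_n^*$ nor its zeta constant has appeared before.

### D. Overview of Results

We build a network from $F$ and $n$, and let $C_n$ be its effective conductance between the vertices $0$ and $1$. Let $\Phi_r$ be the mean of $K_r$ when the sample size is Poisson with mean $n$. Our main result is that, uniformly over all distributions,
$$n^2R_n^*=\Phi_1+2\Phi_2-\Phi_1^2/C_n+O(\log^8n).$$
The first two terms are the Poisson expression for $n^2R_n^{\rm GT}$, so the third measures the value of knowing $F$.

When $F$ varies regularly with index $\rho\in(0,1)$, the limiting network can be solved exactly. In units of $\mathbf E[M_n]/n$, the risks $R_n^{\rm GT}$, $R_n^{\rm triv}$ and $R_n^*$ then converge to
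$$\kappa^{\rm GT}=1+\rho,\qquad\kappa^{\rm triv}=\rho(1-2^{-1-\rho}),\qquad\kappa^*=1+\rho-\rho\zeta(1+\rho).$$

Section II introduces the network and solves two examples. Section III-A collects estimates, and section III-B proves the main result. Section III-C compares the three risks, first under regular variation and then using the lower accrual rate alone. Section IV concludes.

## II. THE COUNT NETWORK AND ITS CONDUCTANCE

Put $x_i=np_i$, $\pi_r(x)=e^{-x}x^r/r!$ and $\pi_{ir}=\pi_r(x_i)$. Then $\Phi_r=\sum_i\pi_{ir}$ for $r\ge1$, and $\sum_rr\Phi_r=n$. We write $\operatorname{Var}_x(w)$ for the variance of a function $w$ of a Poisson$(x)$ variable.

Let $\tilde{\mathbf E}$ denote expectation when the $N_i$ are independent Poisson$(x_i)$ variables, and let $T=\sum_iN_i$. The true law of the counts is obtained by conditioning on $T=n$. Since $\pi_n(n)\ge1/(3\sqrt n)$,
$$\mathbf E[Y]\le3\sqrt n\,\tilde{\mathbf E}[Y]\tag{1}$$
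for every nonnegative function $Y$ of the counts. Norms $\|\cdot\|_q$ always refer to $\mathbf E$. The sign $\lesssim$ hides an absolute constant.

**Definition.** The *count network* has vertices $0,1,2,\dots$ and conductances $c_{rs}=\sum_i\pi_{ir}\pi_{is}$ for $(r,s)\ne(0,0)$. The energy of a function $w$ is
$$\mathcal D(w)=\sum_{r<s}c_{rs}(w(r)-w(s))^2=\sum_i\operatorname{Var}_{x_i}(w).$$
The *effective conductance* $C_n$ is the minimum of $\mathcal D(w)$ subject to $w(0)=0$ and $w(1)=1$. The minimizer $v$ is the *potential*.

This is the usual Dirichlet principle [16]. The number $c_{rs}$ is the expected number of symbols seen $r$ times in one Poisson sample and $s$ times in an independent one. It depends on $\mathbb P$ only through $F$.

Clipping to $[0,1]$ does not increase the energy, and $\sum_{r<s}c_{rs}\le n$. So a minimizer with $0\le v\le1$ exists by compactness, and it is unique by strict convexity. Let $\mathbf 1_r$ be the indicator of the vertex $r$. Then $0<c_{01}\le C_n\le\mathcal D(\mathbf 1_1)<\Phi_1$.

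**Definition.** Set $\lambda=\Phi_1/C_n$ and $D_n=\Phi_1+2\Phi_2-\Phi_1^2/C_n$. The *network estimator* is the intrinsic estimator
$$M_n^\circ=G_n-\frac\lambda n\sum_{r\ge1}v(r)(K_r-\Phi_r).$$

Its error is a sum over the symbols. Put
$$h_i=\sum_r\pi_{ir}v(r),\qquad u_i=x_i\mathbf 1_0-\mathbf 1_1+\lambda(v-h_i).$$
Then $0\le h_i\le x_i\wedge1$, and
$$S:=\sum_iu_i(N_i)=n(M_n-M_n^\circ).$$
For bounded $w$ with $w(0)=0$, we also write $q_w(x)=\operatorname{Var}_x(x\mathbf 1_0-\mathbf 1_1+w)$.

**Lemma 1.** *We have $\sum_iq_w(x_i)\ge D_n$, with equality at $w=\lambda v$. In particular $\tilde{\mathbf E}[S^2]=D_n\ge0$. Moreover,*
$$\sum_r\pi_{ir}u_i(r)=0\ \text{ for all }i,\qquad\sum_i\pi_{ir}u_i(r)=0\ \text{ for all }r\ge0.\tag{2}$$

*Proof.* Under the Poisson$(x)$ law, $x\mathbf 1_0-\mathbf 1_1$ has mean zero. This gives the first part of (2), and also
$$q_w(x)=\pi_1(x)+2\pi_2(x)-2w(1)\pi_1(x)+\operatorname{Var}_x(w).\tag{3}$$
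Sum over $i$, use $\mathcal D(w)\ge w(1)^2C_n$, and minimize over $w(1)$. This proves the first claim.

Differentiating $\sum_iq_w(x_i)$ in $w(r)$ at the minimizer gives the second part of (2) for $r\ge1$. The case $r=0$ follows because the double series $\sum_{i,r}\pi_{ir}u_i(r)$ converges absolutely and has sum zero. □

We give two examples. If $\mathbb P$ is uniform on $m$ symbols and $x=n/m$, then $C_n=m\pi_0(x)\pi_1(x)/(\pi_0(x)+\pi_1(x))$, and so $D_n=0$. This is as it should be, since the number of distinct symbols observed determines $M_n$.

The second example is the scaling limit of a power law. For $0<\rho<1$, let
$$\mu(dx)=\frac{x^{\rho-2}}{\Gamma(\rho)}\,dx\ \text{ on }(0,\infty),\qquad\bar c_{rs}=\int\pi_r\pi_s\,d\mu,\qquad\phi_r=\int\pi_r\,d\mu\quad(r\ge1).$$
Then $\phi_1=1$, $2\phi_2=\rho$ and $\sum_{r\ge1}\phi_r<\infty$. As above, the network $(\bar c_{rs})$ has an effective conductance $\bar C$ and a potential $\bar v$ with values in $[0,1]$.

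**Lemma 2.** *For $0<\rho<1$, we have $1/\bar C=\rho\,\zeta(1+\rho)$.*

*Proof.* Let $I_r=\sum_{s\ne r}\bar c_{rs}(\bar v(r)-\bar v(s))$. Minimality gives $I_r=0$ for $r\ge2$. The identities $\sum_r\bar v(r)I_r=\bar C$ and $\sum_rI_r=0$ then give $I_1=\bar C=-I_0$.

Put $Q(z)=\sum_{r\ge1}\phi_r\bar v(r)z^r$ for $0\le z<1$. For $s\ge1$,
$$\sum_{r\ge0}\bar c_{rs}z^r=\int e^{-x(1-z)}\pi_s(x)\,\mu(dx)=\phi_s(2-z)^{1-\rho-s}.$$
Therefore
$$Q(z)-(2-z)^{1-\rho}\,Q\Big(\frac1{2-z}\Big)=\sum_rI_rz^r=\bar C(z-1).$$
Substitute $z=1-1/y$ and $H(y)=y^{1-\rho}Q(1-1/y)$, for $y\ge1$. The equation becomes $H(y)-H(y+1)=-\bar Cy^{-\rho}$, and so
$$H'(y)-H'(y+1)=\bar C\rho\,y^{-1-\rho}.$$
Now $H'(y)=y^{-\rho}[(1-\rho)Q(z)+(1-z)Q'(z)]$. Both $Q(z)$ and $(1-z)Q'(z)$ lie in $[0,\sum_r\phi_r]$, so $H'(y)\to0$ as $y\to\infty$. Also $H'(1)=Q'(0)=1$. Summing over $y=1,2,\dots$ gives $1=\bar C\rho\,\zeta(1+\rho)$. □

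## III. THE RISK OF INTRINSIC ESTIMATORS

Lemma 1 concerns linear estimators and a Poisson sample size. We must show that nonlinear estimators do little better, and return to a fixed sample size.

### A. Preliminary Estimates

Let $\eta_{rj}=2\exp(-(\sqrt r-\sqrt j)^2/4)$. For $j\ge1$,
$$\pi_r(x)\le\eta_{rj}^2\,\pi_j(x)\quad\text{if }x\le j\le r\text{ or }r\le j\le x.\tag{4}$$
Indeed, in the first case $\pi_r/\pi_j\le\prod_{k=j+1}^r(j/k)\le e^{-(r-j)^2/(2r)}$. In the second, $\pi_r/\pi_j\le\prod_{k=r+1}^j(k/j)\le e^{1/2-(j-r)^2/(2j)}$. In both we use $(r-j)^2\ge(\sqrt r-\sqrt j)^2\max(r,j)$.

Grouping the integers $r$ by the integer part of $\sqrt r$ gives
$$\sum_{r\ge0}\eta_{rj}\lesssim\sqrt{j+1},\qquad\sum_{r\ge1}\frac{\eta_{rj}\,e^{|\sqrt r-\sqrt j|}}{\sqrt r}\lesssim1\qquad(j\ge0).\tag{5}$$

We first show that the energy of $v$ sits at small counts, whatever the distribution. The argument is modeled on energy decay estimates for elliptic equations. Put
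$$d_{ir}=\pi_{ir}(v(r)-h_i)^2,\qquad d_r=\sum_id_{ir},$$
so that $\sum_rd_r=C_n$.

**Lemma 3.** *There is an absolute constant $a\in(0,1]$ such that $\sum_re^{a\sqrt r}d_r\le6C_n$.*

*Proof.* Fix $j\ge1$ and let $v_j(r)=v(r\wedge j)$. If $x_i\le j$, we center $v_j$ at $h_i$ and use (4):
$$\operatorname{Var}_{x_i}(v_j)\le\sum_{r\le j}d_{ir}+d_{ij}\sum_{r>j}\eta_{rj}^2.$$
If $x_i>j$, we center at $v(j)$ instead:
$$\operatorname{Var}_{x_i}(v_j)\le\sum_{r<j}\big(\sqrt{d_{ir}}+\eta_{rj}\sqrt{d_{ij}}\big)^2\le\sum_{r<j}(1+\eta_{rj})(d_{ir}+\eta_{rj}d_{ij}).$$
Sum over $i$. Since $\mathcal D(v_j)\ge C_n=\sum_rd_r$, we obtain from (5) that
$$\sum_{r>j}d_r\lesssim\sum_{r<j}\eta_{rj}d_r+\sqrt j\,d_j.\tag{6}$$

For an integer $m\ge1$, let $\psi(j)=\exp(a\sqrt{j\wedge m})$ and $\Psi=\sum_r\psi(r)d_r<\infty$. We have
$$0\le\psi(j+1)-\psi(j)\le a\psi(j)/\sqrt j,\qquad\psi(j)\le\psi(r)e^{|\sqrt j-\sqrt r|}.$$
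Multiply (6) by $\psi(j+1)-\psi(j)$ and sum over $j\ge1$. The left side is at least $\Psi-\psi(1)C_n\ge\Psi-3C_n$. By (5), the right side is $\lesssim a\Psi$. For a small absolute $a$, this gives $\Psi\le6C_n$. Let $m\to\infty$. □

The next two lemmas compare the two sampling laws without the factor $\sqrt n$ of (1).

**Lemma 4.** *If $|f_i|\le B$ for all $i$ and $\sum_i\tilde{\mathbf E}[f_i(N_i)^2]\le\sigma^2$, then*
$$\Big\|\sum_i\big(f_i(N_i)-\tilde{\mathbf E}[f_i(N_i)]\big)\Big\|_4\lesssim\sigma+B.$$

*Proof.* Let $k$ be the least index with $p_1+\dots+p_k>1/2$. The $k$th term is at most $2B$ in absolute value. Let $I$ be either $\{i<k\}$ or $\{i>k\}$, so that $I$ has mass at most $1/2$. The density of the true law of $(N_i)_{i\in I}$ with respect to its Poisson law is at most $\max_j\pi_j(t)/\pi_n(n)$, where $t=\sum_{i\notin I}x_i\ge n/2$. This ratio is $\lesssim1$. Under the Poisson law, the centered sum over $I$ has fourth moment at most $3\sigma^4+4B^2\sigma^2$. □

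**Lemma 5.** *Let $B\ge1$ and $1\le\tau\le n/4$. Suppose that $\tilde{\mathbf E}[f_i(N_i)]=0$ for all $i$, that $|f_i|\le B$ when $x_i\le\tau$, and that $\sum_{x_i>\tau}\tilde{\mathbf E}[f_i(N_i)^2]\le n^{-3}$. Put $Z=\sum_if_i(N_i)$ and $\beta=\tilde{\mathbf E}[ZT]$. Then*
$$\big|\mathbf E[Z^2]-\tilde{\mathbf E}[Z^2]\big|\lesssim B^2\tau^2+\beta^2/n.$$

*Proof.* The terms with $x_i\le\tau$ have total Poisson variance at most $4B^2n$. By (1) and the Cauchy-Schwarz inequality, dropping the other terms changes both second moments by $O(B)$, and changes $\beta$ by at most $1/n$. So we may assume that $f_i=0$ when $x_i>\tau$. By approximation in $L^2$, we may also assume that only finitely many $f_i$ are nonzero.

We use analytic de-Poissonization, as in [17]. For bounded $f$, consider the transform $e^{-xz}\sum_rf(r)(xz)^r/r!$. Its derivative is $x$ times the transform of $f(\cdot+1)-f(\cdot)$. Hence, for $|z|\le1$, its $k$th derivative has modulus at most $(2x)^ke^{x(1-\operatorname{Re}z)}\sup|f|$.

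Let $a_i(z)$ and $b_i(z)$ be the transforms of $f_i$ and $f_i^2$ at $x=x_i$. Then
$$a_i(1)=0,\qquad\sum_ia_i'(1)=\beta,\qquad\sum_ib_i(1)=\tilde{\mathbf E}[Z^2].$$
Take $|z|=1$ and $y=z-1$, so that $1-\operatorname{Re}z=|y|^2/2$. By independence,
$$\tilde{\mathbf E}[Z^2z^T]=e^{ny}\Big[\Big(\sum_ia_i(z)\Big)^2-\sum_ia_i(z)^2+\sum_ib_i(z)\Big].$$
Apply Taylor's formula along the chord from $1$ to $z$, using $\sum_{x_i\le\tau}x_i^2\le\tau n$. The bracket equals $\tilde{\mathbf E}[Z^2]+y\sum_ib_i'(1)+\varepsilon(z)$, where
$$|\varepsilon(z)|\lesssim e^{\tau|y|^2}\big[\beta^2|y|^2+B^2\tau^2(n|y|^2+n^2|y|^4)\big].$$

To get $\mathbf E[Z^2]$, we extract the coefficient of $z^n$ by integrating over the circle, and divide by $\pi_n(n)$. The constant term contributes $\tilde{\mathbf E}[Z^2]$. The linear term contributes nothing, because $\pi_{n-1}(n)=\pi_n(n)$. For the remainder, $|e^{ny}|e^{\tau|y|^2}\le e^{-n|y|^2/4}$. The integral of $|y|^{2k}e^{-n|y|^2/4}$ over the circle is $\lesssim n^{-k-1/2}$ for $k=1,2$, which gives the stated bound. □

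### B. Behavior of $R_n^*$

**Theorem 1.** *There is an absolute constant $A$ such that, for every distribution and every $n\ge2$,*
$$\Big|R_n^*-\frac{D_n}{n^2}\Big|\le A\frac{\log^8n}{n^2},\qquad\mathbf E[(M_n^\circ-M_n)^2]\le R_n^*+A\frac{\log^8n}{n^2}.$$

The idea is that the profile does not change when two symbols exchange their counts. This produces statistics with conditional mean zero given $K$, and (2) lets us approximate $S$ by them. Exchanges of this kind are familiar from Stein's method. Exchanges within fixed pairs of symbols are used for lower bounds in [15].

*Proof.* Since $M_n^\circ$ is a function of $K$, we have $n^2R_n^*=\mathbf E[S^2]-\|\mathbf E[S\mid K]\|_2^2$. It therefore suffices to prove
$$\big|\mathbf E[S^2]-D_n\big|\lesssim\log^8n,\qquad\|\mathbf E[S\mid K]\|_2\lesssim\log^4n.\tag{7}$$

*Step 1: reductions.* By (1), both claims hold whenever $\sqrt nD_n\lesssim1$. As $D_n\le n$, we may assume that $n$ exceeds any given absolute constant. Splitting the sum $2\Phi_2=\sum_ix_i^2e^{-x_i}$ at $x_i=2\log n$ gives
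$$2\Phi_2\le2(\Phi_1+1/n)\log n.$$
If $\Phi_1<1/n$, then $D_n\lesssim(\log n)/n$ and we are done. Otherwise, $D_n\ge0$ yields
$$1<\lambda\le1+2\Phi_2/\Phi_1\le1+4\log n.$$

Put $L=\lceil(8a^{-1}\log n)^2\rceil$ and $\tau=4L$. Then $e^{-a\sqrt L}\le n^{-8}$, and $e^{-L}$ decays faster than any power of $n$. Call a symbol frequent if $x_i>\tau$. There are at most $n$ frequent symbols.

*Step 2: the second moment.* For a frequent symbol,
$$\sum_{r\le L}d_{ir}\le\sum_{r\le L}\pi_{ir}\le2^Le^{-x_i/2}\le e^{-L}.$$
Lemma 3 gives $\sum_{r>L}d_r\le6n^{-7}$. Hence, for large $n$,
$$\sum_{x_i>\tau}\tilde{\mathbf E}[u_i(N_i)^2]\le2\sum_{x_i>\tau}(x_i+x_i^2)e^{-x_i}+2\lambda^2(ne^{-L}+6n^{-7})\le n^{-3}.$$
For the other symbols, $|u_i|\le\tau+\lambda$. By (2), $\tilde{\mathbf E}[ST]=\sum_rr\sum_i\pi_{ir}u_i(r)=0$. Lemma 5 now gives the first claim in (7).

*Step 3: splitting $S$ over adjacent counts.* Define
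$$\xi_{ir}=\frac{\mathbf 1_{N_i=r}}{\pi_{ir}},\qquad J_{ir}=\sum_{s\le r}\pi_{is}u_i(s),\qquad S_r=\sum_iJ_{ir}(\xi_{ir}-\xi_{i,r+1}).$$
Summation by parts gives $S=\sum_{r=0}^nS_r$ when $T=n$. By (2), $\sum_iJ_{ir}=0$ for each $r$, and this series converges absolutely.

For a given $r$, write $m_i=\pi_{ir}\wedge\pi_{i,r+1}$ and $m=\sum_im_i<\infty$. If $r\ge1$, then
$$J_{ir}=\lambda\sum_{s\le r}\pi_{is}(v(s)-h_i)=-\lambda\sum_{s>r}\pi_{is}(v(s)-h_i).$$
When $x_i\ge r+1$, we have $m_i=\pi_{ir}$ and we use the first expression. Otherwise $m_i=\pi_{i,r+1}$ and we use the second. In either case, (4) gives $\pi_{is}\le\bar\eta_s^2m_i$ for every $s$ involved, where $\bar\eta_s=\eta_{sr}+\eta_{s,r+1}$. By (5) and the Cauchy-Schwarz inequality,
$$|J_{ir}|\lesssim\lambda\sqrt r\,m_i,\qquad\frac{J_{ir}^2}{m_i}\le\lambda^2\Big(\sum_s\bar\eta_s\sqrt{d_{is}}\Big)^2\lesssim\lambda^2\sqrt r\sum_s\bar\eta_sd_{is}.\tag{8}$$

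*Step 4: large counts.* Under the Poisson law, the terms of $S_r$ are independent and centered. Also $\bar\eta_s\lesssim e^{a\sqrt s-a\sqrt r}$. So (8) and Lemma 3 give
$$\tilde{\mathbf E}[S_r^2]\le2\sum_iJ_{ir}^2/m_i\lesssim\lambda^2\sqrt r\,e^{-a\sqrt r}\,n.$$
By (1), $\|S_r\|_2\lesssim\lambda n^{-3}$ for $L<r\le n$. Thus $\sum_{L<r\le n}\|S_r\|_2\lesssim1$.

*Step 5: small counts.* Fix $0\le r\le L$, and put
$$U=\sum_iJ_{ir}\xi_{ir},\quad U'=\sum_iJ_{ir}\xi_{i,r+1},\quad V=\sum_i\frac{m_i}m\xi_{ir},\quad V'=\sum_i\frac{m_i}m\xi_{i,r+1}.$$
Then $S_r=U-U'$. The Poisson means of $U,U'$ are $0$, and those of $V,V'$ are $1$. Let $B_r=\lambda\sqrt r$ for $r\ge1$, and $B_0=\tau+\lambda$. We claim that
$$\|U\|_4+\|U'\|_4\lesssim B_r(1+\sqrt m),\qquad\|V-1\|_4+\|V'-1\|_4\lesssim\frac{1+\sqrt m}m.\tag{9}$$
For $s\in\{r,r+1\}$, the variable $m_i\xi_{is}$ lies in $[0,1]$ and has Poisson second moment at most $m_i$. So Lemma 4 gives the second bound. Together with (8), it also gives the first when $r\ge1$.

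When $r=0$, we have $J_{i0}=e^{-x_i}(x_i-\lambda h_i)$ and $m_i=e^{-x_i}(x_i\wedge1)$. Thus $|J_{i0}|\le B_0m_i$ for the symbols that are not frequent, and Lemma 4 applies to their centered terms. For a frequent symbol and $s\in\{0,1\}$,
$$|J_{i0}(\xi_{is}-1)|\le(n+\lambda)(\mathbf 1_{N_i\le1}+e^{-\tau}).$$
By (1), the event $N_i\le1$ has probability at most $3\sqrt n(1+n)e^{-\tau}$. These terms therefore have total $L^4$ norm $\lesssim1$, and (9) is proved.

Now take $i\ne j$. Exchanging $N_i$ and $N_j$ is a bijection from the configurations with $(N_i,N_j)=(r,r+1)$ to those with $(N_i,N_j)=(r+1,r)$. It preserves $K$, and it multiplies probabilities by $\pi_{i,r+1}\pi_{jr}/(\pi_{ir}\pi_{j,r+1})$. Hence
$$\mathbf E[\xi_{ir}\xi_{j,r+1}\mid K]=\mathbf E[\xi_{i,r+1}\xi_{jr}\mid K].$$
For $i=j$, both sides vanish. Multiplying by $J_{ir}m_j/m$ and summing gives $\mathbf E[UV'-U'V\mid K]=0$. Consequently,
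$$\mathbf E[S_r\mid K]=\mathbf E[U(1-V')-U'(1-V)\mid K].$$
If $m\ge1$, Hölder's inequality and (9) give $\|\mathbf E[S_r\mid K]\|_2\lesssim B_r(1+\sqrt m)^2/m\lesssim B_r$. If $m<1$, then (9) gives $\|S_r\|_2\lesssim B_r$ directly.

Adding over $r$ and using Step 4,
$$\|\mathbf E[S\mid K]\|_2\lesssim1+\tau+\lambda L^{3/2}\lesssim\log^4n.$$
This is the second claim in (7). □

### C. Comparison with Trivial Estimators and with $G_n$

From here on $\mathbb P$ is fixed and $n\to\infty$, and constants in $O(\cdot)$ need not be absolute. Call a function $g$ on $(0,\infty)$ a *kernel* if it is continuous and $g(x)/(x\wedge1)$ is bounded. Write $\Sigma_n[g]=\sum_ig(np_i)$. By (3), each $q_w$ is a kernel. So are
$$g_0(x)=x\wedge1,\qquad g^{\rm GT}(x)=(x+x^2)e^{-x},\qquad g^{\rm triv}(x)=x^2e^{-x}(1-e^{-x}).$$
Direct integration gives $\int g^{\rm GT}d\mu=\kappa^{\rm GT}$ and $\int g^{\rm triv}d\mu=\kappa^{\rm triv}$.

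The leading terms in the next lemma are well known [3], [9]. We need them with a specific error.

**Lemma 6.** *For every distribution, and with $\bullet$ standing for either* GT *or* triv,
$$n^2R_n^\bullet=\Sigma_n[g^\bullet]+o(\Sigma_n[g_0])+O(\log^8n).$$

*Proof.* Apply Lemma 5 with $B=\tau=\log^2n$. For $G_n$, take $f_i=x_i\mathbf 1_0-\mathbf 1_1$, for which $\beta=-\Phi_1$. For the trivial estimator, take $f_i=x_i(\mathbf 1_0-e^{-x_i})$, for which $\beta=-2\Phi_2$. In both cases $|\beta|\le2\Sigma_n[g_0]$. By dominated convergence $\Sigma_n[g_0]=o(n)$, so $\beta^2/n=o(\Sigma_n[g_0])$.

In the second case $Z=nM_n-\Phi_1$. The inequality $0\le e^{-x}-(1-x/n)^n\le x^2e^{-x}/n$, valid for $0\le x\le n$, gives
$$0\le\Phi_1-n\mathbf E[M_n]\le1.\tag{10}$$
So $\mathbf E[Z^2]$ is within $1$ of $n^2\operatorname{Var}(M_n)$. □

**Theorem 2.** *Suppose that $F$ varies regularly at $0$ with index $\rho\in(0,1)$, that is, $F(tx)/F(x)\to t^\rho$ as $x\to0$ for each $t>0$. Then*
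$$\frac{nR_n^*}{\mathbf E[M_n]}\to\kappa^*=1+\rho-\rho\,\zeta(1+\rho),$$
*and the risk of $M_n^\circ$ has the same limit. Under the same normalization, $R_n^{\rm triv}$ and $R_n^{\rm GT}$ converge to $\kappa^{\rm triv}$ and $\kappa^{\rm GT}$.*

*Proof.* Let $F_n(x)=F(x/n)/F(1/n)$, so that $F_n(x)\to x^\rho$. For a kernel $g$, we claim that
$$\frac{\Sigma_n[g]}{nF(1/n)}=\int\frac{g(x)}x\,dF_n(x)\to\Gamma(1+\rho)\int g\,d\mu.$$
On each interval $(0,y]$ this is weak convergence, since $g(x)/x$ is bounded and continuous. For the tail, Potter's bound [18, Theorem 1.5.6] and $F\le1$ give $F_n(x)=O(x^{(1+\rho)/2})$, uniformly for $x\ge1$ and large $n$. Hence
$$\int_{(y,\infty)}x^{-1}dF_n(x)\le\int_y^\infty x^{-2}F_n(x)\,dx=O(y^{-(1-\rho)/2}),$$
which proves the claim.

Taking $g=\pi_1$ shows that $\Phi_1=n^{1-\rho+o(1)}$, and that $\Sigma_n[g]/\Phi_1\to\int g\,d\mu$ for every kernel. The last two limits in the theorem now follow from Lemma 6 and (10).

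Next, $c_{rs}/\Phi_1\to\bar c_{rs}$ for each $(r,s)\ne(0,0)$. The sums over all such pairs also converge, as we see by taking $g(x)=1-e^{-2x}$. By Scheffé's lemma, $\sum|c_{rs}/\Phi_1-\bar c_{rs}|\to0$. So the normalized energies converge uniformly over $[0,1]$-valued functions, and $C_n/\Phi_1\to\bar C$. By Lemma 2,
$$\lambda\to\rho\,\zeta(1+\rho),\qquad D_n/\Phi_1\to\kappa^*.$$
Theorem 1 and (10) complete the proof. □

Comparing the zeta series with an integral, and using convexity, gives $1/\rho+1/2<\zeta(1+\rho)<1/\rho+1$. Therefore
$$0<\kappa^*<\rho/2<\kappa^{\rm triv}<\kappa^{\rm GT}.\tag{11}$$
Some values follow. The middle row covers the power law $p_i\propto i^{-2}$ considered in [1].

| $\rho$ | Good-Turing | best trivial | best intrinsic |
|---|---|---|---|
| 1/4 | 1.250 | 0.145 | 0.101 |
| 1/2 | 1.500 | 0.323 | 0.194 |
| 3/4 | 1.750 | 0.527 | 0.278 |

An accrual rate says much less than regular variation, and the upper and lower rates need not agree. Even so, the lower rate alone forces gains of the same size along subsequences.

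**Theorem 3.** *Let $\mathbb P$ be any distribution with $0<\underline\rho<1$, and evaluate the constants at $\rho=\underline\rho$. Then*
$$\liminf_{n\to\infty}\frac{R_n^*}{R_n^{\rm triv}}\le\frac{\kappa^*}{\kappa^{\rm triv}},\qquad\liminf_{n\to\infty}\frac{R_n^*}{R_n^{\rm GT}}\le\frac{\kappa^*}{\kappa^{\rm GT}}.$$
*Both are equalities when $F$ varies regularly.*

*Proof.* We first show that, for a kernel $g$,
$$\Sigma_n[g]\ge-O(\log^8n)\quad\text{implies}\quad\int g\,d\mu\ge0.\tag{12}$$
The argument is an averaged form of the method of Pólya peaks [18].

Suppose that $\int g\,d\mu<0$. For a small $\epsilon\in(0,\rho\wedge(1-\rho))$, the function
$$\bar g(x)=x^{\rho-2}\max\{x^\epsilon g(x),\,x^{-\epsilon}g(x)\}$$
still has a negative integral, say $-2\delta$. It is continuous. Moreover $x^{\rho-2}e^{\epsilon|\log x|}|g(x)|$, and hence $|\bar g|$, has a decreasing integrable majorant. So the Riemann sums $p\sum_{n\ge1}\bar g(np)$ are bounded, and tend to $-2\delta$ as $p\to0$. At $p=p_i$, they are below $-\delta$ for all but finitely many $i$.

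For $m\ge1$, define the weight $W_m(y)=y^{\rho-1}\min\{y^\epsilon,m^{2\epsilon}y^{-\epsilon}\}$. The ratio $W_m(n)/W_m(1/p)$ lies between $(np)^{\rho-1-\epsilon}$ and $(np)^{\rho-1+\epsilon}$. Hence
$$\sum_{n\ge1}\frac{W_m(n)}n\Sigma_n[g]\le\sum_iW_m(1/p_i)\,p_i\sum_{n\ge1}\bar g(np_i)\le O(1)-\delta\sum_iW_m(1/p_i),$$
uniformly in $m$. The exchange of sums is justified by the majorant and by $\sum_ip_i^{1-\rho+\epsilon}<\infty$. The latter holds because $F(x)\le x^{\rho-\epsilon/2}$ near $0$.

Since $W_m(n)\le n^{\rho-1+\epsilon}$, the hypothesis of (12) bounds the left side from below, uniformly in $m$. Letting $m\to\infty$, we find that $\sum_ip_i^{1-\rho-\epsilon}<\infty$. But then $F(x)=O(x^{\rho+\epsilon})$, which contradicts $\underline\rho=\rho$. This proves (12).

Now take $w=\bar v/\bar C$. By (3) and Lemma 2, $\int q_w\,d\mu=\kappa^*$. By Lemma 1 and Theorem 1,
$$n^2R_n^*\le\Sigma_n[q_w]+O(\log^8n).$$
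Suppose that $\theta\ge0$ and that $R_n^*\ge\theta R_n^\bullet$ for all large $n$. By Lemma 6, the kernel $q_w-\theta g^\bullet+tg_0$ satisfies the hypothesis of (12) for every $t>0$. Letting $t\to0$ gives $\theta\le\kappa^*/\kappa^\bullet$, which proves both inequalities. The case of equality is Theorem 2. □

Together with (11) and Theorem 1, this answers our question in terms of the accrual rate alone.

**Corollary.** *If $0<\underline\rho<1$, there is a $\theta<1$, depending only on $\underline\rho$, such that for infinitely many $n$ some intrinsic estimator has risk at most $\theta$ times that of every trivial estimator. If $F$ also varies regularly, then $M_n^\circ$ achieves this for all large $n$.*

### D. Remarks

Theorem 1 is uniform, so it also applies to distributions that change with $n$. It identifies the leading term of $R_n^*$ whenever $D_n$ is large compared with $\log^8n$. For the geometric distribution $D_n$ is bounded, and the theorem gives only an upper bound. We do not claim that the exponent $8$ is optimal.

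Theorems 2 and 3 exclude the endpoints $\rho=0$ and $\rho=1$. The ratio $\kappa^*/\kappa^{\rm triv}$ tends to $2(1-\gamma)\approx0.846$ at the first, where $\gamma$ is Euler's constant. It tends to $\frac43(2-\pi^2/6)\approx0.473$ at the second.

Every label-invariant estimator that does not know $F$ is intrinsic. So Theorems 1 and 2 give lower bounds for all such estimators, and these bounds hold at each distribution separately.

## IV. CONCLUSION

We asked what the sample reveals about the missing mass when the accrual function is already known. Up to $O(n^{-2}\log^8n)$ in risk, all the usable information lies in one linear statistic of the profile, whose weights come from the potential of the count network. Under regular variation with index in $(0,1)$, this statistic removes a fixed fraction of the variance of $M_n$. For $p_i\propto i^{-2}$, the fraction is about 40 percent.

The sign of the weights also says something about the Good-Turing estimator. In $M_n^\circ$, the coefficient of $K_1$ is $(1-\lambda)/n$, which is negative for every distribution, and no other $K_r$ has a positive coefficient. When $F$ is unknown, many singletons indicate a distribution with much mass on rare symbols, and $G_n$ increases accordingly. When $F$ is known, an excess of singletons indicates that the sample has uncovered more of that mass than usual, so less of it is missing.
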